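\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=1.5em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\shr}{\mathrm{share}}

\title{\bfseries One Symmetry Explains Why Shared Tool Outcomes\\
Can Reverse Group-Normalized Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reusing one random tool result throughout a rollout group leaves each
rollout's reward law intact, yet can change what the group teaches. Gupta
proved that, against a constant alternative, the expected normalized update is
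then a positive multiple of the win probability minus the loss probability.
We give a simpler proof of this theorem at full strength, including its
pathwise identity, exact finite-group coefficient, and treatment of ties.
Shared rewards are an affine image of the actions, and standardization keeps
only the sign of the slope. What remains is a variance divided by its own
square root. The reduction also applies to range and rank normalization.
A three-rollout example, checked by hand, shows shared and independent
execution pointing in opposite directions. The theorem and the symmetry are
both known, and the original proof is already short. Our contribution is to
replace its two moment calculations by that symmetry.
\end{abstract}

\section{Introduction}
A normalized update is easiest to understand through what it ignores.
Suppose each rollout in a group either accepts a fixed payoff or calls a
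stochastic tool, and a cache gives every caller the same result. The group's
rewards are then its zero--one action labels, measured from another origin and
in another unit. A learner that centers and rescales rewards, as GRPO does
\cite{deepseekmath}, discards the origin and the size of the unit.

Gupta's main theorem gives the resulting update exactly and shows that it can
oppose the expected-return gradient \cite[Theorem~1]{gupta}. The proof there
evaluates the update's numerator and denominator separately, as functions of
the action count and the tool result, and then divides. We ask:
\emph{can the tool result be removed from the problem before any sum is
evaluated?}

It can. Up to one sign, the shared group behaves as though each rollout's
reward were its own action label. For those rewards the numerator is the square
of the denominator by definition. This note provides:
\begin{enumerate}
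\item A self-contained proof of the full theorem in two displayed lines.
\item The same win--loss law for every normalizer with the same symmetry.
\item An exact reversal between the two execution laws at the smallest
possible group size, with no limit theorem or machine summation.
\end{enumerate}
The first item does not depend on the other two. All three concern a one-step
estimator, and none is evidence about language-model training.

\section{Related work and scope}
\paragraph{Group-relative optimization.}
Shao et al.\ introduce GRPO \cite{deepseekmath}, and Z.~Liu et al.\ identify
bias from its standard-deviation scaling \cite{drgrpo}. For binary rewards,
Davis and Recht find the objective that it ascends at finite group size
\cite{davis}. Bay and Yearick show that the scalar binary-reward update equals
the group standard deviation \cite[Theorem~1]{bay}. Their identity is the case
to which our symmetry reduces the problem. We prove that case inline.

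\paragraph{Invariance and reward magnitude.}
Vojnovic and Yun note that standardized advantages are invariant under shifts
and positive rescalings, and derive a win-minus-loss formula for groups of two
\cite{vojnovic}. J.~Liu et al.\ apply the invariance to rewards that are affine
in a binary label \cite[Appendix~F.2]{spatial}, and Peng et al.\ use it to
cancel the size of a per-call price \cite[Appendix~A.6]{peng}. Che et al.\
study the loss of penalty magnitude when answers are rare \cite{che}.
Our argument is also a form of the textbook fact that points on a sloping line
have correlation $\pm1$. We claim none of these ideas as new.

\paragraph{Shared tool outcomes.}
The model, Theorem~\ref{thm:main}, and Corollary~\ref{cor:bern} are due to Gupta
\cite{gupta}, whose proof is the only earlier one we know for the full
statement. Sakib studies shared environment noise within groups and observes
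that it can change the mean standardized update \cite{sakib}. No cited result
is assumed in the proofs below.

\section{Model and estimators}
Fix $G\geq2$ and $p=\sigma(\theta)\in(0,1)$, where $\sigma$ is the logistic
function. The action vector $a=(a_1,\dots,a_G)$ has independent $\Bern(p)$
entries, with scores $a_i-p$. Action $0$ pays a constant $c\in\R$. Action $1$
calls a tool whose payoff has the law of an integrable real variable $Y$ with
mean $\mu$. The expected return $J(\theta)=(1-p)c+p\mu$ has derivative
$J'(\theta)=p(1-p)(\mu-c)$.

\paragraph{Two execution laws.}
\emph{Shared execution} pays one draw $Y$ to all callers in the group.
\emph{Independent execution} pays each caller its own independent copy.
Tool draws are independent of $a$ in both cases, so both satisfy
\begin{equation}
\mathcal L(r_i\mid a_i=0)=\delta_c,\qquad
\mathcal L(r_i\mid a_i=1)=\mathcal L(Y).
\label{eq:marginals}
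\end{equation}

\paragraph{Updates.}
For $x,y\in\R^G$, put $\bar x=G^{-1}\sum_i x_i$ and
$\langle x,y\rangle=G^{-1}\sum_i x_iy_i$. Scalars are added to vectors
coordinatewise. The group standard deviation, the standardized vector, and the
normalized update are
\begin{equation}
s_x=\sqrt{\langle x-\bar x,\,x-\bar x\rangle},\qquad
z(x)=\frac{x-\bar x}{s_x},\qquad
U_0=\langle a-p,\,z(r)\rangle.
\label{eq:update}
\end{equation}
We set $0/0=0$ and $\sgn(0)=0$. Thus $U_0$ is exactly the estimator of
\cite{gupta}, including its value zero when $s_r=0$.

\section{Exact consequences of the symmetry}
Write $N=\sum_i a_i$, $w_G(n)=\sqrt{n(G-n)}/G$, and $S_G(p)=\E[w_G(N)]$.
Since $0<N<G$ has positive probability, $S_G(p)$ is positive.

\begin{theorem}[Only the sign of the shared gap survives; Gupta]
\label{thm:main}
Shared execution gives
\begin{equation}
U_0=w_G(N)\sgn(Y-c),\qquad
\E[U_0]=S_G(p)\bigl(\Pr(Y>c)-\Pr(Y<c)\bigr).
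\label{eq:main}
\end{equation}
In particular, $\E[U_0]$ and $J'$ can have opposite signs even though
\eqref{eq:marginals} holds.
\end{theorem}

\begin{proof}
Shifting $x$ changes neither $x-\bar x$ nor $s_x$, while scaling $x$ by $t$
multiplies them by $t$ and $|t|$. Since $r=c+(Y-c)a$,
\begin{equation}
z(r)=\sgn(Y-c)\,z(a).
\label{eq:symmetry}
\end{equation}
The vector $z(a)$ has mean zero, so
\begin{equation}
\langle a-p,\,z(a)\rangle=\langle a-\bar a,\,z(a)\rangle=s_a^2/s_a=s_a.
\label{eq:self}
\end{equation}
Hence $U_0=s_a\sgn(Y-c)$, a product of independent factors. This gives
\eqref{eq:main}, because a zero--one vector has
$s_a=\sqrt{\bar a-\bar a^2}=w_G(N)$. For opposite signs, take $Y\sim\Bern(2/3)$
and $c=3/4$: then $\E[U_0]=S_G(p)/3>0$ and $\mu<c$.
\end{proof}

Ties and single-action groups need no separate argument. With $0/0=0$,
equations \eqref{eq:symmetry} and \eqref{eq:self} hold as written when $Y=c$
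or $a$ is constant.

\begin{corollary}[Bernoulli tools have threshold one half; Gupta]
\label{cor:bern}
If $Y\sim\Bern(q)$ and $0<c<1$, then $\E[U_{0,\shr}]=(2q-1)S_G(p)$.
This opposes $J'$ exactly when $q$ lies strictly between $1/2$ and $c$.
\end{corollary}
\begin{proof}
The tool wins with probability $q$ and otherwise loses, while $J'$ has the sign
of $q-c$.
\end{proof}

The tool result enters the update only through \eqref{eq:symmetry}.
The win--loss law therefore does not depend on normalizing by a second moment.

\begin{proposition}[The symmetry alone gives the win--loss law]
\label{prop:general}
Let $\phi:\R^G\to\R^G$ satisfy $\phi(b+tx)=\sgn(t)\phi(x)$ for all
$b,t\in\R$ and $x\in\R^G$. Under shared execution,
\begin{equation}
\E\langle a-p,\phi(r)\rangle=K_\phi\bigl(\Pr(Y>c)-\Pr(Y<c)\bigr),
\qquad K_\phi=\E\langle a-p,\phi(a)\rangle.
\end{equation}
\end{proposition}
\begin{proof}
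We have $\phi(r)=\sgn(Y-c)\phi(a)$, and $a$ is independent of $Y$.
\end{proof}

Examples include dividing $x-\bar x$ by the sample standard deviation, the
range, or the mean absolute deviation. Another is the centered rank score
$\phi_i(x)=\sum_j\sgn(x_i-x_j)$. In each example, $\phi(a)$ is a positive
multiple of $a-\bar a$ for nonconstant $a$ and is zero otherwise. Thus
$K_\phi>0$, and all of them have the wrong-direction region of
Corollary~\ref{cor:bern}.

\section{Comparison and verification by hand}
\subsection{What the proof removes}
The argument in \cite{gupta} rests on two evaluations,
\begin{equation}
\langle a,\,r-\bar r\rangle=\frac{N(G-N)}{G^2}\,(Y-c),\qquad
s_r=\frac{\sqrt{N(G-N)}}{G}\,|Y-c|,
\label{eq:old}
\end{equation}
whose arithmetic is left to the reader. It divides them on the event
$\{0<N<G,\ Y\ne c\}$ and then treats the complement. The proof of the binary
case in \cite{bay} computes both advantage values, weights them by their class
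sizes, and simplifies the sum.

The proof above computes no reward mean, individual advantage, or
action--reward covariance. In \eqref{eq:old}, one count coefficient turns out
to be the square of the other after both have been found. In \eqref{eq:self},
this relation is the definition of $s_a$. The count $N$ appears only at the end,
to translate $s_a$ into the notation of the statement. Two elementary steps are
retained from \cite{gupta}: a constant pairs to zero with a centered vector,
and expectations of independent factors multiply.

\subsection{A three-rollout witness}
Theorem~\ref{thm:main} compares sharing with the true gradient. Gupta also
shows that sharing can oppose independent execution, using a large-group limit
and machine-evaluated sums. A group of three already suffices.

Take $G=3$, $p=1/2$, $c=5/8$, and $Y\sim\Bern(q)$. Groups with $N\in\{0,3\}$
have constant scores and contribute zero under either law. The counts $N=1$
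and $N=2$ each have probability $3/8$ and weight $w=w_3(N)=\sqrt2/3$.
Whenever the callers' outcomes agree, the pathwise identity in \eqref{eq:main}
gives $U_0=w$ for outcome $1$ and $U_0=-w$ for outcome $0$.

Up to order, independent execution adds just one further configuration:
$a=(0,1,1)$ and $r=(5/8,1,0)$. Here $z(r)=(2,11,-13)/(7\sqrt2)$, so
$U_0=-w/7$. The independent conditional means at $N=1$ and $N=2$ are therefore
$w(2q-1)$ and $w\bigl(q^2-(1-q)^2-2q(1-q)/7\bigr)$. Averaging gives
\begin{equation}
\E[U_{0,\shr}]=\frac{\sqrt2}{4}(2q-1),\qquad
\E[U_{0,\ind}]=\frac{\sqrt2}{4}\left(2q-1-\frac{q(1-q)}{7}\right).
\end{equation}
At $q=0.51$, the two parenthesized factors are exactly $0.02$ and $-0.0157$,
and $J'<0$. Independent execution thus points along the true gradient, and
sharing points against it. No group of two can separate the laws, because its
only contributing configurations have a single caller.

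\section{Implications, limitations, and reproducibility}
\paragraph{A repair must break the symmetry.}
By Proposition~\ref{prop:general}, exchanging the standard deviation for a
range or for ranks leaves the shared preference unchanged. Centering without
scaling \cite{drgrpo} falls outside that proposition, as does adding a positive
constant to the denominator. Both are analyzed in \cite{gupta}.

\paragraph{Scope of the simplification.}
We simplify Theorem~1 of \cite{gupta}, under its original hypotheses. The
saving is modest in length, since that proof occupies one paragraph. We offer
no new proof of the same paper's large-group limits, and we do not revisit its
numerical sweep or cache audit. Clipping, multi-turn feedback, and partial
sharing are not treated.

\paragraph{Reproducibility.}
No experiments were run. Every number above is exact and can be checked from
\eqref{eq:update} without software.

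\section{Conclusion}
Sharing makes the reward vector an affine image of the action vector.
Standardization retains the sign of the slope, and pairing the scores with the
standardized actions returns the actions' standard deviation. These two facts
give the pathwise update, and independence gives its win-minus-loss mean.

\end{document}
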